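# A Sharp Ergodicity Rate for Robustness to Incorrect Models in Average-Cost Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kara, Raginsky and Yüksel showed that policies obtained from the average cost optimality equation (ACOE) of an incorrect model are robust under continuous weak or setwise convergence of uniformly ergodic kernels. We determine how slow the ergodicity may be, keeping their bounded costs and compact action sets. Suppose that, in every model and under every stationary policy, the chain started at $x$ is within $M(x)r(t)$ of equilibrium in total variation at time $t$. Here $r$ decreases to zero and $M$ is finite (locally bounded in the weak case). We prove that ACOE policies are robust for all such families if and only if $\sum_t r(t)<\infty$. For every non-summable $r$, the loss can stay arbitrarily close to the full range of the cost, although the optimal costs converge. Under a summable rate we also find how often a consistent adaptive controller may change its model. Under weak convergence on a closed state space it may do so at every step. Under setwise convergence, a deterministic update schedule guarantees optimality exactly when it has density zero.

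## 1. Introduction

### 1.1. Preliminaries

Let the state space $\mathbb X$ be a Borel subset of a Euclidean space, let the action space $\mathbb U$ be a compact subset of a Euclidean space, and let $c:\mathbb X\times\mathbb U\to[0,1]$ be Borel. For a transition kernel $\mathcal T$ and an admissible policy $\gamma$, put
$$J_\infty(\mathcal T,\gamma)=\limsup_{N\to\infty}\frac1N E^{\mathcal T,\gamma}_{x_0}\sum_{t<N}c(X_t,U_t),\qquad J^*_\infty(\mathcal T)=\inf_\gamma J_\infty(\mathcal T,\gamma).$$
The set $\Gamma_s$ of stationary policies consists of the Borel maps $\mathbb X\to\mathbb U$.

The true kernel is $\mathcal T=\mathcal T_\infty$, and the incorrect kernels are $\mathcal T_n$, $n\in\mathbb N$. We write $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ and
$$\mathcal T_nf(x,u)=\int f(y)\,\mathcal T_n(dy|x,u),\qquad P_{n,\gamma}(x,\cdot)=\mathcal T_n(\cdot|x,\gamma(x)).$$
A designer who believes $\mathcal T_n$ solves the ACOE
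$$j_n+h_n(x)=\min_{u\in\mathbb U}\{c(x,u)+\mathcal T_nh_n(x,u)\}\tag{1.1}$$
and applies a minimizer $\gamma_n\in\Gamma_s$, which we call an *ACOE policy*. The solution $h_n$ that we use is the limit of the discounted relative value functions. Theorem 4.2 constructs it and identifies it with the bounded solution when there is one. *Robustness* means that $J_\infty(\mathcal T,\gamma_n)\to J_\infty^*(\mathcal T)$.

The robustness theorems for ACOE policies in [6] require convergence to equilibrium to be uniform in the initial state. This excludes systems, such as queues, that take long to return from distant states. We require only that
$$\|P^t_{n,\gamma}(x,\cdot)-\pi_{n,\gamma}\|_{TV}\le M(x)\,r(t)\tag{1.2}$$
for all $n\in\overline{\mathbb N}$, $\gamma\in\Gamma_s$, $x\in\mathbb X$ and $t\ge0$. Here $\pi_{n,\gamma}$ is an invariant probability measure and $\|\mu\|_{TV}=\sup_{|f|\le1}|\mu(f)|$.

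**Problem P1: The rate of ergodicity.** For which rates $r$ does (1.2) imply robustness under weak or setwise convergence of the kernels?

**Problem P2: The frequency of model updates.** If the model is re-estimated during operation, which update schedules attain $J_\infty^*(\mathcal T)$?

### 1.2. Literature Review and Contributions

Robustness under continuous weak convergence was established for discounted costs in [7]. The closest work to ours is [6]. Under uniform ergodicity, it proves continuity of the optimal average cost (Theorem 3.5), robustness of ACOE policies under weak and setwise convergence (Theorems 4.2 and 4.3), and robustness of all optimal stationary policies under total variation convergence (Theorem 4.4). Its Theorem 5.2 avoids uniform ergodicity by assuming equicontinuous optimal policies. Its adaptive scheme uses epochs each of which eventually dominates the sum of all earlier ones. Updating at every step was treated in [4, Chapter 3] under total variation convergence that is uniform in the state.

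Other work obtains quantitative bounds from additional regularity. Kantorovich and Prokhorov bounds under stability and Lipschitz conditions appear in [3, 10]. The Wasserstein bounds of [17] use either a minorization condition or uniformly Lipschitz discounted value functions on a compact space. Controlled diffusions are studied in [12] under near-monotonicity or Lyapunov conditions. We know of no earlier necessary and sufficient condition on the rate of ergodicity.

Several of our tools are classical. They include the vanishing discount method [15], Mandl's discrepancy function [9], and the relation between ergodic rates and return times [11]. Uniform integrability of return times is familiar from countable-state control [1, 5]. Continuity of solutions of Poisson's equation for uncontrolled chains is studied in [2]. Lemma 3.3 quantifies the standard argument that splicing two policies with disjoint closed classes violates the unichain property.

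**Contributions.** Under the continuity conditions of Assumption 1 below, we prove the following.

1. If $\sum_t r(t)<\infty$, then the ACOE is solvable, its solution is continuous in the model, and ACOE policies are robust (Theorems 4.2 and 4.4). We assume no drift inequality, equicontinuity or integrability of $M$. Summability may also be replaced by uniform integrability of return times.
2. If $\sum_t r(t)=\infty$, robustness fails for a two-action family that converges both weakly and setwise. Its true states are i.i.d., and the loss can be made arbitrarily close to $1$ (Theorem 5.1).
3. In the setting of item 1, every update schedule is optimal under weak convergence if $\mathbb X$ is closed. Under setwise convergence, density zero is the exact condition (Theorem 6.2).

Continuity of the optimal cost and robustness in total variation hold for every $r\to0$ (Theorem 3.2). The threshold therefore separates conclusions that [6] obtains from a single ergodicity hypothesis.

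## 2. Convergence Criteria and Ergodicity Conditions

### 2.1. Convergence criteria for transition kernels

The following assumption combines continuity of each kernel with the continuous convergence used in [6].

**Assumption 1.** One of the following holds.

- **(W)** The cost $c$ is continuous, and $(n,x,u)\mapsto\mathcal T_n(\cdot|x,u)$ is weakly continuous on $\overline{\mathbb N}\times\mathbb X\times\mathbb U$.
- **(S)** For each $x$, the function $c(x,\cdot)$ is continuous, and $(n,u)\mapsto\mathcal T_n(\cdot|x,u)$ is setwise continuous on $\overline{\mathbb N}\times\mathbb U$.

We treat the two cases together. Under (W), $x_k\to x$ has its usual meaning and $\mathbb F$ denotes the bounded continuous functions. Under (S), $x_k\to x$ means that $x_k=x$ for all $k$, and $\mathbb F$ denotes the bounded Borel functions.

**Definition 1.** A sequence of functions $f_k$ on $\mathbb X$ is *null* if $f_k(x_k)\to0$ whenever $x_k\to x$. It is *bounded null* if the $f_k$ are also Borel and uniformly bounded.

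Thus null means convergence to zero on compact sets uniformly under (W), and pointwise under (S).

**Lemma 2.1.** *Let Assumption 1 hold, and let $n_k\in\overline{\mathbb N}$ and $\gamma_k\in\Gamma_s$ be arbitrary.*

*(i) If $f_k$ is bounded null, so is $P_{n_k,\gamma_k}f_k$.*

*(ii) If $n_k\to n$ and $w\in\mathbb F$, then $(P_{n_k,\gamma_k}-P_{n,\gamma_k})w$ is bounded null.*

*Proof.* Let $x_k\to x$. Every subsequence has a further subsequence along which $n_k\to n$ and $\gamma_k(x_k)\to u$, for some $n$ and $u$. Along it, $P_{n_k,\gamma_k}(x_k,\cdot)$ and $P_{n,\gamma_k}(x_k,\cdot)$ both converge to $\mathcal T_n(\cdot|x,u)$, weakly or setwise. This gives (ii), and (i) follows from Theorem B.1. ∎

### 2.2. Ergodicity conditions

**Assumption 2.** Inequality (1.2) holds with a nonincreasing $r(t)\to0$ and a Borel function $M:\mathbb X\to[1,\infty)$. Under (W), $M$ is locally bounded.

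Uniform ergodicity is the case of bounded $M$. In that case $r$ can be taken geometric, and hence summable.

Let $\sigma_A=\min\{t\ge1:X_t\in A\}$. Our proofs use summability only through the next condition, which it implies by Lemma 3.4.

**Assumption 3.** There are a Borel set $C$ on which $M$ is bounded, and finite numbers $q(s)\to0$, such that
$$E_x^{n,\gamma}(\sigma_C-s)^+\le M(x)q(s)$$
for all $n,\gamma,x$ and all integers $s\ge0$.

## 3. Supporting Results: Invariant Measures and Return Times

Assumptions 1 and 2 hold throughout this section. Fix a reference state $z$. By (1.2), a stationary policy has average cost
$$j(n,\gamma)=\int c(x,\gamma(x))\,\pi_{n,\gamma}(dx)$$
from every initial state. Put $j_n=\inf_{\gamma\in\Gamma_s}j(n,\gamma)$.

Let $V_{n,\beta}\in\mathbb F$ be the optimal $\beta$-discounted cost, and let $\gamma_{n,\beta}$ be a stationary optimal policy (Theorem B.2). With $w_{n,\beta}=\beta V_{n,\beta}$ and $g_{n,\beta}=(1-\beta)V_{n,\beta}$, the discounted optimality equation reads
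$$D_{n,\beta}:=c+\mathcal T_nw_{n,\beta}-w_{n,\beta}-g_{n,\beta}\ge0,\tag{3.1}$$
with equality at $u=\gamma_{n,\beta}(x)$. Summing (1.2) with discount weights and minimizing over $\gamma$ gives
$$|g_{n,\beta}(x)-j_n|\le\rho_\beta(x):=\min\Big\{1,\;M(x)(1-\beta)\sum_t\beta^tr(t)\Big\}.\tag{3.2}$$
The sequence $\rho_{\beta_k}$ is bounded null whenever $\beta_k\to1$. The upper Cesàro limit of a bounded sequence dominates its upper Abel limit, so (3.2) also shows that $j_n=J^*_\infty(\mathcal T_n)$.

### 3.1. Results that hold at every rate

**Lemma 3.1.** *(i) If $f_k$ is bounded null, then $\sup_{n,\gamma}|\pi_{n,\gamma}(f_k)|\to0$. In particular, $\sup_{n,\gamma}\pi_{n,\gamma}(M>K)\to0$ as $K\to\infty$.*

*(ii) If $1_{\{\gamma_k\ne\gamma_k'\}}$ is null, then $j(n,\gamma_k)-j(n,\gamma_k')\to0$.*

*Proof.* (i) For any $n_k$ and $\gamma_k$,
$$|\pi_{n_k,\gamma_k}(f_k)|\le|P^t_{n_k,\gamma_k}f_k(z)|+M(z)r(t)\|f_k\|_\infty.$$
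Let $k\to\infty$ using Lemma 2.1, and then let $t\to\infty$.

(ii) The two chains started at $z$ agree until they enter $\{\gamma_k\ne\gamma_k'\}$. By Lemma 2.1, the probability of entry by a fixed time $t$ tends to zero. Hence $\limsup_k|j(n,\gamma_k)-j(n,\gamma'_k)|\le2M(z)r(t)$ for every $t$. ∎

The next theorem is a direct adaptation of [6, Theorems 3.5 and 4.4].

**Theorem 3.2.** *We have $j_n\to j_\infty$. If (S) holds and $\mathcal T_n(\cdot|x,u_n)\to\mathcal T(\cdot|x,u)$ in total variation for every $x$ and $u_n\to u$, then every sequence of optimal stationary policies is robust.*

*Proof.* Let $\gamma_n\in\Gamma_s$ be arbitrary. Integrate (3.1) for the true model, at $u=\gamma_n(x)$, against $\pi_n=\pi_{n,\gamma_n}$:
$$j(n,\gamma_n)\ge\pi_n(g_{\infty,\beta})+\pi_n\big((P_{n,\gamma_n}-P_{\infty,\gamma_n})w_{\infty,\beta}\big).$$
Equality holds for $\gamma_n=\gamma_{\infty,\beta}$. The last term tends to zero by Lemmas 2.1 and 3.1. Thus $\limsup_n|j_n-j_\infty|\le\sup_{n,\gamma}\pi_{n,\gamma}(\rho_\beta)$, which vanishes as $\beta\to1$.

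Under total variation convergence, $\mathcal T(\cdot|x,u)$ is continuous in $u$ in total variation, being a limit under continuous convergence. Therefore $f_n(x)=\|P_{n,\gamma_n}(x,\cdot)-P_{\infty,\gamma_n}(x,\cdot)\|_{TV}$ is bounded null. Also,
$$|j(n,\gamma_n)-j(\infty,\gamma_n)|\le2M(z)r(t)+\sum_{s<t}P^s_{\infty,\gamma_n}f_n(z).$$
Let $n\to\infty$ and then $t\to\infty$. ∎

### 3.2. Overlap of invariant measures

**Lemma 3.3.** *There is $\theta>0$ with the following property. For all $n$, all $\gamma,\gamma'\in\Gamma_s$ and every bounded Borel $e$, some number $m$ satisfies*
$$\pi_{n,\gamma}(e\le m)\ge\theta\quad\text{and}\quad\pi_{n,\gamma'}(e\ge m)\ge\theta.$$

*Proof.* Choose $K$ such that every $\pi_{n,\gamma}(M>K)\le1/8$, and then $t$ such that $Kr(t)\le1/8$. Put $\theta=1/(8(t+1))$. Write $\pi=\pi_{n,\gamma}$ and $\pi'=\pi_{n,\gamma'}$.

We claim that no Borel set $S$ has both $\pi(S)<\theta$ and $\pi'(S^c)<\theta$. Suppose one does, and let $Q$ be the kernel of the stationary policy that uses $\gamma'$ on $S$ and $\gamma$ elsewhere. The $\gamma$-chain started from $\pi$ avoids $S$ at times $0,\dots,t$ with probability greater than $7/8$. It agrees with the $Q$-chain until it enters $S$, so $\pi Q^t(S)<1/8$. Symmetrically, $\pi'Q^t(S)>7/8$. But by (1.2), both numbers are within $1/4$ of the invariant mass of $S$ under $Q$. This is a contradiction.

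Now let $m=\min\{a:\pi(e\le a)\ge\theta\}$. For $a<m$, the claim gives $\pi'(e>a)\ge\theta$. Let $a\uparrow m$. ∎

### 3.3. Uniform integrability of return times

**Lemma 3.4.** *If $\sum_tr(t)<\infty$, then Assumption 3 holds.*

*Proof.* Put $R(s)=\sum_{t\ge s}r(t)$. Choose $C=\{M\le K\}$ so that $p:=\pi_{n,\gamma}(C)\ge1/2$ for all $n,\gamma$. Write $P=P_{n,\gamma}$ and $\sigma=\sigma_C$. For $1\le s\le N$, the strong Markov property gives
$$\sum_{t=s}^N\big(p-P^t(x,C)\big)=p\sum_{t=s}^N\Pr\nolimits_x(\sigma>t)+E_x\sum_{t=s\vee\sigma}^N\big(p-P^{t-\sigma}(X_\sigma,C)\big).$$
Apply (1.2) at $x$ and at $X_\sigma\in C$, and let $N\to\infty$:
$$\tfrac12E_x(\sigma-s)^+\le M(x)R(s)+K\,E_xR\big((s-\sigma)^+\big).$$
The case $s=1$ gives $E_x\sigma\le\kappa M(x)$, where $\kappa=1+2(1+K)R(0)$. By Markov's inequality,
$$E_xR\big((s-\sigma)^+\big)\le R(\lceil s/2\rceil)+2R(0)\kappa M(x)/s.$$
So we may take $q(0)=\kappa$ and $q(s)=2(1+K)R(\lceil s/2\rceil)+4KR(0)\kappa/s$ for $s\ge1$. ∎

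Let $E^{n,\gamma}_{x,u}$ refer to the process in model $n$ that starts at $x$, uses action $u$ once, and then follows $\gamma$. For bounded Borel $f\ge0$, define
$$Gf(x)=\sup E_{x,u}^{n,\gamma}\sum_{t=0}^{\sigma_A-1}f(X_t).$$
The supremum is over all $n,\gamma,u$ and all Borel sets $A$ with $\pi_{n,\gamma}(A)\ge\theta$. The operator $G$ is subadditive. We will not need $Gf$ to be measurable.

**Lemma 3.5.** *Under Assumption 3, the times $\sigma_A$ above have finite means, and $Gf_k$ is null for every bounded null sequence $f_k\ge0$.*

*Proof.* Put $K=\sup_CM$. Let $\sigma^1<\sigma^2<\cdots$ be the positive times at which the process is in $C$. Set $\xi_0=\sigma^1$ and $\xi_i=\sigma^{i+1}-\sigma^i$.

Until its first return to $C\cup\{x\}$, the process follows the stationary policy obtained from $\gamma$ by changing the action at $x$ to $u$. If that return is to $x\notin C$, it then follows $\gamma$ from $x$. Two applications of Assumption 3 give $E(\xi_0-2s)^+\le2M(x)q(s)$. For $i\ge1$, the conditional mean of $(\xi_i-s)^+$ given the history at $\sigma^i$ is at most $Kq(s)$.

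Choose $t_0\ge1$ with $Kr(t_0)\le\theta/2$. From any point of $C$, the chain is in $A$ after $t_0$ steps with probability at least $\theta/2$. Since $\sigma^{i+t_0}\ge\sigma^i+t_0$,
$$\Pr(\sigma^i<\sigma_A)\le(1-\theta/2)^{\lfloor(i-1)/t_0\rfloor}.$$
Moreover, $\sigma_A\le\xi_0+\sum_{i\ge1}\xi_i1_{\{\sigma^i<\sigma_A\}}$. Hence, for integers $l,s\ge0$,
$$E\big(\sigma_A-(l+2)s\big)^+\le\big(2M(x)+lK\big)q(s)+Kq(0)\sum_{i>l}(1-\theta/2)^{\lfloor(i-1)/t_0\rfloor}.$$
Choosing first $l$ and then $s$, we obtain $E(\sigma_A-N)^+\le M(x)\tilde q(N)$. Here $\tilde q(N)\to0$, and $\tilde q$ does not depend on $n,\gamma,u,A,x$.

Finally, let $x_k\to x$. Then
$$Gf_k(x_k)\le\sup_{n,\gamma,u}\sum_{t<N}E^{n,\gamma}_{x_k,u}f_k(X_t)+\|f_k\|_\infty M(x_k)\tilde q(N).$$
The first term tends to zero by Lemma 2.1(i), applied repeatedly along near-maximizers, with a constant policy for the first step. Since $M(x_k)$ is bounded, letting $N\to\infty$ finishes the proof. ∎

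## 4. Robustness under a Summable Rate

### 4.1. The average cost optimality equation

The proofs in [6] use a contraction in the span seminorm. Our relative value functions may be unbounded, so we compare two approximate solutions directly. Their difference is nearly a submartingale under one policy and nearly a supermartingale under another. Lemma 3.3 supplies a level at which both processes can be stopped, and Lemma 3.5 controls the error accumulated before stopping.

**Definition 2.** Let $n_k\to n$ in $\overline{\mathbb N}$. A sequence of bounded Borel functions $w_k$ is an *approximate solution along $(n_k)$* if there are $\gamma_k\in\Gamma_s$ and functions $g_k$ such that $g_k-j_n$ is bounded null and
$$D_k:=c+\mathcal T_{n_k}w_k-w_k-g_k\ge0,$$
with equality at $u=\gamma_k(x)$. The $w_k$ need not be uniformly bounded.

By (3.1), (3.2) and Theorem 3.2, the sequence $w_{n_k,\beta_k}$ is an approximate solution for every $\beta_k\to1$.

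**Proposition 4.1.** *Let Assumptions 1–3 hold and let $n\in\overline{\mathbb N}$. The limit*
$$h_n(x)=\lim_{\beta\uparrow1}\big(V_{n,\beta}(x)-V_{n,\beta}(z)\big)$$
*exists, is finite, and is integrable under every $\mathcal T_n(\cdot|x,u)$. Put*
$$\Phi_n=c+\mathcal T_nh_n-h_n-j_n.$$
*For every approximate solution along $n_k\to n$, and all $x_k\to x$ and $u_k\to u$,*
$$w_k(x_k)-w_k(z)\to h_n(x),\qquad D_k(x_k,u_k)\to\Phi_n(x,u).$$

*Proof.* Fix $\alpha<1$. Write $w=w_{n,\alpha}$, $\gamma=\gamma_{n,\alpha}$ and $e_k=w_k-w$. By Lemma 2.1(ii), the sequence
$$f_k=|g_k-j_n|+|(P_{n_k,\gamma}-P_{n,\gamma})w|+|(P_{n_k,\gamma_k}-P_{n,\gamma_k})w|$$
is bounded null. Subtract (3.1) from the relation in Definition 2, first at $u=\gamma(x)$ and then at $u=\gamma_k(x)$. With $\varepsilon_k=f_k+\rho_\alpha$, this gives
$$P_{n_k,\gamma_k}e_k-\varepsilon_k\le e_k\le P_{n_k,\gamma}e_k+\varepsilon_k.\tag{4.1}$$

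By Lemma 3.3, choose $m_k$ such that
$$\pi_{n_k,\gamma}(e_k\le m_k)\ge\theta,\qquad\pi_{n_k,\gamma_k}(e_k\ge m_k)\ge\theta.$$
Let $\tau$ and $\tau'$ be the first times $t\ge0$ in $\{e_k\le m_k\}$ and $\{e_k\ge m_k\}$. By Lemma 3.5, they have finite means under the respective policies. Since $e_k$ is bounded, optional stopping in (4.1) gives
$$(e_k(y)-m_k)^+\le E_y^{n_k,\gamma}\sum_{t<\tau}\varepsilon_k(X_t),\qquad(m_k-e_k(y))^+\le E_y^{n_k,\gamma_k}\sum_{t<\tau'}\varepsilon_k(X_t).$$
Evaluate these bounds at $x$, and also integrate them against $\mathcal T_{n_k}(dy|x,u)$. We obtain
$$|e_k(x)-m_k|\le G\varepsilon_k(x),\qquad\mathcal T_{n_k}|e_k-m_k|(x,u)\le2G\varepsilon_k(x).\tag{4.2}$$

Let $x_k\to x$. Lemma 3.5 gives $\limsup_kG\varepsilon_k(x_k)\le\limsup_kG\rho_\alpha(x_k)$. The right side tends to zero as $\alpha\to1$. Otherwise there would be $\alpha_l\to1$ and $k_l\to\infty$ with $G\rho_{\alpha_l}(x_{k_l})$ bounded away from zero, contrary to the same lemma.

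Put $H_k=w_k-w_k(z)$ and $H^\alpha=w_{n,\alpha}-w_{n,\alpha}(z)$. Then $H_k-H^\alpha=(e_k-m_k)-(e_k(z)-m_k)$. Applying (4.2) at $x_k$ and at $z$ yields
$$\lim_{\alpha\uparrow1}\limsup_{k\to\infty}\Big(|H_k-H^\alpha|(x_k)+\mathcal T_{n_k}|H_k-H^\alpha|(x_k,u_k)\Big)=0.\tag{4.3}$$

First apply (4.3) with constant $n_k,x_k,u_k$ and with $w_k=w_{n,\alpha_k}$, where $\alpha_k\to1$ is arbitrary. It shows that $H^{\alpha_k}$ is Cauchy at each point and in each space $L^1(\mathcal T_n(\cdot|x,u))$. Hence $H^\alpha$ converges in both senses as $\alpha\to1$. Its limit is $h_n$, because $H^\alpha=\alpha(V_{n,\alpha}-V_{n,\alpha}(z))$.

Now take a general approximate solution. Since $H^\alpha\in\mathbb F$, for fixed $\alpha$ we have
$$H^\alpha(x_k)\to H^\alpha(x),\qquad\mathcal T_{n_k}H^\alpha(x_k,u_k)\to\mathcal T_nH^\alpha(x,u).$$
So (4.3) gives $H_k(x_k)\to h_n(x)$ and $\mathcal T_{n_k}H_k(x_k,u_k)\to\mathcal T_nh_n(x,u)$. The claim about $D_k$ follows. ∎

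**Theorem 4.2.** *Let Assumptions 1–3 hold.*

*(i) If $n_k\to n$, $x_k\to x$ and $u_k\to u$, then $h_{n_k}(x_k)\to h_n(x)$ and $\Phi_{n_k}(x_k,u_k)\to\Phi_n(x,u)$.*

*(ii) The pair $(j_n,h_n)$ solves (1.1), and an ACOE policy exists. Any bounded Borel solution that has a stationary minimizer equals $h_n$ up to a constant.*

*Proof.* (i) By Proposition 4.1 for each fixed model, choose $\beta_k\to1$ so that $D_{n_k,\beta_k}(x_k,u_k)$ is within $1/k$ of $\Phi_{n_k}(x_k,u_k)$, and $w_{n_k,\beta_k}(x_k)-w_{n_k,\beta_k}(z)$ is within $1/k$ of $h_{n_k}(x_k)$. Then apply the proposition to $w_{n_k,\beta_k}$.

(ii) We have $\Phi_n=\lim_\beta D_{n,\beta}\ge0$. By the proposition, $\Phi_n(x,u)=0$ at every limit point $u$ of $\gamma_{n,\beta}(x)$ as $\beta\to1$. This is (1.1). The function $\Phi_n$ is Borel in $x$ and continuous in $u$, so it has a Borel minimizer.

If $(j,v)$ is a bounded solution with a stationary minimizer, integration against the invariant measures gives $j=j_n$. The constant sequence $w_k=v$ is then an approximate solution, and so $v-v(z)=h_n$. ∎

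### 4.2. Robustness under weak and setwise convergence

The discrepancy $\Phi_n$ may be unbounded. We therefore correct a policy where its discrepancy is large before integrating.

**Lemma 4.3.** *Let Assumptions 1–3 hold. If $x\mapsto\Phi_n(x,\gamma_k(x))$ is null, then $j(n,\gamma_k)\to j_n$.*

*Proof.* Fix $\eta>0$ and $\alpha_k\to1$. By Proposition 4.1, Theorem 4.2(i) and compactness of $\mathbb U$, the sequence $D_{n,\alpha_k}(\cdot,\gamma_k(\cdot))$ is null. Let $\gamma_k'$ equal $\gamma_k$ where this function is at most $\eta$, and $\gamma_{n,\alpha_k}$ elsewhere. Then $1_{\{\gamma_k\ne\gamma_k'\}}$ is null, and $D_{n,\alpha_k}(x,\gamma'_k(x))\le\eta$ everywhere.

Since $w_{n,\alpha_k}$ is bounded, we may integrate against $\pi_{n,\gamma_k'}$. By (3.2),
$$j(n,\gamma_k')\le\eta+j_n+\pi_{n,\gamma_k'}(\rho_{\alpha_k}).$$
The two parts of Lemma 3.1 give $\limsup_kj(n,\gamma_k)\le j_n+\eta$. ∎

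**Theorem 4.4.** *Let Assumptions 1 and 2 hold. Suppose that $\sum_tr(t)<\infty$ or, more generally, that Assumption 3 holds. Then any ACOE policies $\gamma_n$ are optimal for their own models $\mathcal T_n$, and from every initial state*
$$J_\infty(\mathcal T,\gamma_n)\to J^*_\infty(\mathcal T).$$
*The same limit holds if $\gamma_n$ is a stationary policy that is $\beta_n$-discount optimal for $\mathcal T_n$ from every state, for any $\beta_n\to1$. In both cases $\Phi_\infty(\cdot,\gamma_n(\cdot))$ is null.*

*Proof.* By Lemma 3.4, Assumption 3 holds. Optimality of an ACOE policy for its own model is Lemma 4.3 for a constant sequence.

Let $x_n\to x$, and pass to any subsequence along which $u_n=\gamma_n(x_n)\to u$. For ACOE policies, $\Phi_n(x_n,u_n)=0$. For discounted policies, $D_{n,\beta_n}(x_n,u_n)=0$. Theorem 4.2(i) or Proposition 4.1 gives $\Phi_\infty(x,u)=0$, and hence $\Phi_\infty(x_n,u_n)\to0$. So $\Phi_\infty(\cdot,\gamma_n(\cdot))$ is null, and Lemma 4.3 applies. ∎

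## 5. Failure of Robustness at Every Non-Summable Rate

Weak and setwise convergence allow the true system to spend most of its time in states that are transient for the incorrect model. At those states, the incorrect model can predict a rare but long costly excursion. A non-summable rate lets the probability of this excursion vanish while its expected cost does not.

**Theorem 5.1.** *Let $r$ be nonincreasing, with $r(t)\to0$ and $\sum_tr(t)=\infty$, and let $0<\eta<1/3$. There is a family with closed $\mathbb X\subset\mathbb R$ and $\mathbb U=\{0,1\}$ such that:*

*(i) both (W) and (S) hold, and Assumption 2 holds with this $r$ and a locally bounded $M$;*

*(ii) the true states are i.i.d. from time $1$, and each $\mathcal T_n$ separately is uniformly ergodic;*

*(iii) $j_n=0$ for all $n\in\overline{\mathbb N}$, but for every $n\in\mathbb N$, every ACOE policy of $\mathcal T_n$ satisfies*
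$$J_\infty(\mathcal T,\gamma_n)\ge1-3\eta.$$

*Given any $\beta_n\to1$, the family can be chosen so that its $\beta_n$-discount optimal stationary policies satisfy the same bound for all large $n$.*

*Proof.* **The model.** Since $r(t)\to0$, the series $\sum_t\min\{1/n,r(t)\}$ diverges for each $n$. Let $L_n$ be the least integer for which
$$a_n:=\sum_{t=1}^{L_n}\min\{1/n,r(t)\}\ge2.$$
Then $a_n\le3$. Put $p_n(t)=\min\{1/n,r(t)\}$ for $1\le t\le L_n$, and $p_n(t)=0$ for $t>L_n$.

Let $\mathbb X=[0,1]\cup\{2,3,\dots\}$. Divide $\{2,3,\dots\}$ into blocks $B_n=\{d_n+1,\dots,d_n+L_n\}$, where $d_1=1$ and $d_{n+1}=d_n+L_n$. Set $c(x,u)=u$ on $[0,1]$, and $c=1$ elsewhere. The true kernel is $\mathcal T(\cdot|x,u)=\lambda$, the uniform law on $[0,1]$.

Let $\nu_n$ be uniform on $A_n=\{x\in[0,1]:nx\bmod1\in[0,\eta]\}$. Choose a continuous $1$-periodic $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $[0,\eta]$ and $1$ on $[2\eta,1-\eta]$. For $x\in[0,1]$, put
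$$\mathcal T_n(\cdot|x,0)=\big(1-\varphi(nx)p_n(1)\big)\nu_n+\varphi(nx)\sum_{i=1}^{L_n}\big(p_n(i)-p_n(i+1)\big)\delta_{d_n+i}.$$
For $2\le i\le L_n$, the state $d_n+i$ moves to $d_n+i-1$ under both actions. In all remaining cases, $\mathcal T_n(\cdot|x,u)=\nu_n$.

**Convergence.** The cost is continuous, and every kernel is continuous in total variation. The densities of $\nu_n$ are bounded by $1/\eta$, and $\nu_n(I)\to\lambda(I)$ for every interval $I$. Hence $\nu_n\to\lambda$ setwise. Outside $B_n$ we have $\|\mathcal T_n(\cdot|x,u)-\nu_n\|_{TV}\le2/n$, and the blocks $B_n$ eventually leave every bounded set. Thus (W) and (S) hold.

**Ergodicity.** In model $n$, the next state has law $\nu_n$ from every point of $A_n$. So $\pi_{n,\gamma}=\nu_n$ for every $\gamma$. From $x\in[0,1]$ and for $t\ge1$, the law of $X_t$ is a mixture of $\nu_n$ and a law on $B_n$. The second component has weight at most $p_n(t)\le r(t)$.

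From $x\in B_n$, the law of $X_t$ is $\nu_n$ for $t\ge L_n$. In every other model, this state reaches equilibrium in one step. Therefore (1.2) holds with
$$M=4+2/r(0)\ \text{ on }[0,1],\qquad M=L_n+2/r(L_n)\ \text{ on }B_n.$$
Also $P^t_{n,\gamma}(x,\cdot)=\nu_n$ for all $x$ when $t>L_n$. This proves (i) and (ii).

**The optimality equation.** Define
$$v_n(x)=\min\{1,a_n\varphi(nx)\}\ \text{ on }[0,1],\qquad v_n(d_n+i)=i\ \text{ on }B_n,$$
and $v_n=1$ on the other blocks. Then $\nu_n(v_n)=0$. For $x\in[0,1]$,
$$c(x,0)+\mathcal T_nv_n(x,0)=a_n\varphi(nx),\qquad c(x,1)+\mathcal T_nv_n(x,1)=1.$$
So $(0,v_n)$ is a bounded solution of (1.1). The single kernel $\mathcal T_n$ satisfies Assumption 2 with a summable rate, so Theorem 4.2(ii) identifies $v_n$ with $h_n$ up to a constant.

Every ACOE policy therefore uses action $1$ wherever $\varphi(nx)=1$. This set has $\lambda$-measure at least $1-3\eta$. In the true model, the policy $\gamma\equiv0$ has average cost zero. This proves (iii).

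**Discounted policies.** Here $V_{n,\beta}=0$ on $A_n$. Where $\varphi(nx)=1$, action $1$ has value $1$ and action $0$ has value $\sum_t\beta^tp_n(t)\ge2\beta^{L_n}$. Replace $\mathcal T_n$ by $\mathcal T_{k(n)}$, where $k(n)\to\infty$ so slowly that $\beta_n^{L_{k(n)}}\ge2/3$ for large $n$. Properties (i)–(iii) persist, and action $1$ is again the unique minimizer on the same set. ∎

Theorems 4.4 and 5.1 solve Problem P1. Over families satisfying Assumptions 1 and 2 with rate $r$, the supremum of the limiting loss of ACOE policies is $0$ if $r$ is summable, and $1$ otherwise. For example, $(t+1)^{-1}\log^{-a}(t+2)$ guarantees robustness exactly when $a>1$.

**Remark 1.** In the example, $E_x^{n,\gamma}\sigma_{[0,1]}\le M(x)$ for all $n,\gamma,x$. So uniform integrability in Assumption 3 cannot be weakened to a bound on the means.

**Remark 2.** On a countable discrete state space, weak and setwise convergence imply total variation convergence by Scheffé's theorem. Theorem 3.2 then gives robustness at every rate, so the threshold cannot be seen in such models.

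## 6. Application to Data-Driven Model Learning

### 6.1. Empirical learning with heavy-tailed inputs

Consider the storage system
$$X_{t+1}=(X_t+W_t-U_t)^+,\qquad\mathbb X=[0,\infty),\quad\mathbb U=[a,b],$$
with a continuous cost in $[0,1]$ and i.i.d. inputs $W_t\ge0$ of law $\mu$. The state falls by at most $b$ per step, so the system is not uniformly ergodic. Let $\mathcal T_n$ be the kernel obtained from the empirical measure of $n$ independent samples of $\mu$.

**Theorem 6.1.** *Suppose that $EW_0<a$. Then, almost surely, $\mathcal T_n$ has an ACOE policy for all large $n$, and any such policies satisfy $J_\infty(\mathcal T,\gamma_n)\to J_\infty^*(\mathcal T)$. No higher moment is needed.*

*Proof.* Almost surely, the empirical measures converge weakly to $\mu$ and their means converge. Appendix A then verifies Assumptions 1–3 after finitely many $n$ are discarded. Apply Theorems 4.2 and 4.4. ∎

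### 6.2. Adaptive learning

Fix deterministic update times $0=t_0<t_1<\cdots$. At time $t_k$, the controller uses its observations to select a model $\mathcal T_k$ and an ACOE policy $\gamma_k$ of that model. It applies $\gamma_k$ until time $t_{k+1}$. We assume that $\gamma_k(x)$ is jointly measurable in $x$ and the observations. Given all information at time $t$, the next state has law $\mathcal T(\cdot|X_t,U_t)$.

Call the estimates *consistent* if, almost surely, the realized kernels and $\mathcal T$ satisfy the hypotheses of Theorem 4.4. Let $\tilde\gamma$ be the resulting adaptive policy. The scheme in [6, Section 6.2] requires $t_{k+1}/t_k\to\infty$.

**Theorem 6.2.** *(i) Under (W), with $\mathbb X$ closed, consistent estimates give $J_\infty(\mathcal T,\tilde\gamma)=J^*_\infty(\mathcal T)$ for every schedule, including $t_k=k$.*

*(ii) Under (S), the same holds if $t_k/k\to\infty$.*

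*(iii) If $\liminf_kt_k/k<\infty$, there are consistent estimates under (S) with $J_\infty(\mathcal T,\tilde\gamma)>J^*_\infty(\mathcal T)$. They can be chosen to share a one-step minorization and to converge in total variation at every state, almost surely.*

*Proof.* Fix $M$ and $r$ for the true kernel, and write $j=j_\infty$ and $\Phi=\Phi_\infty$. For a bounded sequence of random variables $Z_t$, put $\langle Z_t\rangle=\limsup_NN^{-1}\sum_{t<N}EZ_t$.

We first show that every policy, stationary or not, satisfies
$$\langle f(X_t)\rangle\le3\sup_{\gamma\in\Gamma_s}\pi_{\infty,\gamma}(f)\qquad(f\in\mathbb F,\ 0\le f\le1).\tag{6.1}$$
A stationary policy maximizes the discounted sum of $f$. Hence
$$(1-\beta)\sum_t\beta^tEf(X_t)\le\sup_\gamma\pi_{\infty,\gamma}(f)+\rho_\beta(x_0).$$
Taking $\beta=1-1/N$, so that $\beta^t\ge1/3$ for $t<N$, gives (6.1).

(i) Apply (6.1) and Lemma 3.1 to $f(x)=\min\{1,(|x|-K)^+\}$. They give $\langle1_{\{|X_t|>K\}}\rangle\to0$ as $K\to\infty$. Since $M$ is bounded on compact sets, $\langle\rho_\beta(X_t)\rangle\to0$ as $\beta\to1$.

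By Theorem 4.4, almost surely $\Phi(\cdot,\gamma_k(\cdot))\to0$ uniformly on compact sets. Therefore
$$\langle1_{\{\Phi(X_t,U_t)>\eta\}}\rangle=0\quad\text{for every }\eta>0.\tag{6.2}$$
Let $s(\eta)$ be the supremum of $j(\infty,\gamma)$ over stationary policies with $\Phi(x,\gamma(x))\le\eta$ everywhere. Lemma 4.3 gives $s(\eta)\to j$ as $\eta\to0$.

Now *maximize* the discounted cost using only actions in the closed set $\{\Phi\le\eta\}$. By Theorem B.2, the value $Y$ is attained by a stationary policy. So $(1-\beta)Y\le s(\eta)+\rho_\beta$. Since $0\le Y\le1/(1-\beta)$, every state-action pair satisfies
$$c+\beta\mathcal TY\le Y+\frac{1_{\{\Phi>\eta\}}}{1-\beta}.$$
Sum this along the adaptive trajectory and use (6.2):
$$J_\infty(\mathcal T,\tilde\gamma)\le s(\eta)+\langle\rho_\beta(X_t)\rangle.$$
Let $\beta\to1$ and then $\eta\to0$.

(ii) Fix $m$ and put $f_m=\min\{1,Mr(m)\}\in\mathbb F$. Let $k(t)$ index the policy in force at time $t$. If $(t,t+m]$ contains no update, (1.2) gives
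$$E\,c(X_{t+m},U_{t+m})\le E\,j(\infty,\gamma_{k(t)})+Ef_m(X_t).$$
The remaining times have density zero. By Theorem 4.4 and bounded convergence, the first term on the right tends to $j$. Thus (6.1) gives
$$J_\infty(\mathcal T,\tilde\gamma)\le j+3\sup_\gamma\pi_{\infty,\gamma}(f_m).$$
Let $m\to\infty$ and use Lemma 3.1.

(iii) Take $\mathbb X=[0,1]\cup\{2\}$, $\mathbb U=\{0,1\}$, $x_0\in[0,1]$ and $\mathcal T(\cdot|x,u)=\lambda$. Let $c(x,u)=u/4$ on $[0,1]$ and $c(2,u)=1$, so that $j=0$. Let $\mathcal T_k$ agree with $\mathcal T$, except that
$$\mathcal T_k(\cdot|X_{t_k},0)=\tfrac12(\lambda+\delta_2).$$
All these kernels dominate $\lambda/2$, so (1.2) holds with a geometric rate. The points $X_{t_k}$ are almost surely distinct. Hence each state is modelled incorrectly for at most one $k$, and the estimates are consistent.

The ACOE of $\mathcal T_k$ is solved by the function equal to $1$ at $2$, to $1/4$ at $X_{t_k}$, and to $0$ elsewhere. At $X_{t_k}$, actions $0$ and $1$ have values $1/2$ and $1/4$. The controller therefore pays $1/4$ at every update, and the updates have positive upper density. ∎

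## 7. Conclusion

For bounded costs and compact action sets, summability of $r$ is the exact condition under which (1.2) guarantees robustness of ACOE policies to continuous weak or setwise convergence. The threshold concerns the whole class of models with a given rate. An individual family with a slower rate is still robust if its return times satisfy Assumption 3. We have not addressed unbounded costs or the speed at which the loss vanishes.

## Appendix A. Verification of the Assumptions for Theorem 6.1

Let $\mu_n\to\mu_\infty=\mu$ weakly, with convergent means. Discard finitely many $n$ so that all means are at most $a-\delta$, for some $\delta>0$. The laws are uniformly integrable, so
$$\epsilon(B):=\sup_n\int(w-B)^+\mu_n(dw)\to0\quad\text{as }B\to\infty.$$
Condition (W) follows from Theorem B.1.

Put $S_t=\sum_{i<t}(W_i-a)$ and $\tau_x=\min\{t\ge1:x+S_t\le0\}$. Under any policy, a process started in $[0,x]$ is at most $x+S_t$ before $\tau_x$, and is at $0$ at time $\tau_x$. Since $x+S_{\tau_x\wedge N}\ge-a$, Wald's identity gives $E\tau_x\le(x+a)/\delta$.

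**Assumption 3.** Write $W_i'=W_i\wedge B$. The inequality $x+S_{\tau_x}\ge-a$ implies
$$\tau_x\le Z+\frac1\delta\sum_{i<\tau_x}(W_i-B)^+,\qquad Z=\frac1\delta\Big(x+a+\sum_{i<\tau_x}(W_i'-EW_i')\Big).$$
Use $(Z-s)^+\le Z^2/s$ and both of Wald's identities. For $s\ge1$,
$$E(\tau_x-s)^+\le\frac{(x+a)^2+B^2E\tau_x}{\delta^2s}+\frac{\epsilon(B)E\tau_x}{\delta}.$$
Taking $B=s^{1/4}$ gives the bound in Assumption 3, with $C=\{0\}$ and $M(x)=(1+x)^2$.

**Assumption 2.** The normalized occupation measure of an excursion from $0$ is an invariant law $\pi_{n,\gamma}$. A return to $0$ from above $y$ takes more than $y/b$ steps. Hence
$$\pi_{n,\gamma}((y,\infty))\le E_0(\sigma_{\{0\}}-\lfloor y/b\rfloor)^+\le q(\lfloor y/b\rfloor).$$
Drive a chain started at $x$ and a stationary chain with the same inputs. If the second starts in $[0,\sqrt t]$, they meet by time $\tau_{x\vee\sqrt t}$. Thus, for $t\ge1$,
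$$\|P^t_{n,\gamma}(x,\cdot)-\pi_{n,\gamma}\|_{TV}\le2q(\lfloor\sqrt t/b\rfloor)+\frac{2(x+\sqrt t+a)}{\delta t}.$$
This is at most $M(x)r(t)$ for a nonincreasing $r\to0$, which we choose with $r(0)\ge2$.

## Appendix B. Standard Results Used in the Proofs

**Theorem B.1** ([8, Theorem 3.5], [16, Theorem 3.5]; [13] for the setwise case). *Let $\mu_k,\mu$ be probability measures on $\mathbb X$, and let $f_k$ be uniformly bounded Borel functions. Then $\int f_k\,d\mu_k\to0$ in each of the following cases:*

- *$\mu_k\to\mu$ weakly, and $f_k(x_k)\to0$ along every sequence that converges in $\mathbb X$;*
- *$\mu_k\to\mu$ setwise, and $f_k\to0$ pointwise.*

**Theorem B.2** ([4, Chapter 2], [14]). *Let one kernel and a bounded cost satisfy (W) or (S), and let $\beta<1$. The optimal discounted cost over all admissible policies belongs to $\mathbb F$ and solves $V=\min_u\{c+\beta\mathcal TV\}$. A stationary minimizer exists, and a stationary policy is optimal from every state exactly when it attains this minimum everywhere.*

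*Under (W), the actions may also be restricted to nonempty sets with a closed graph. The same conclusions then hold, with $V$ bounded and lower semicontinuous.*

Maximization reduces to this statement on replacing $c$ by $1-c$.
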